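# Reference curves on the fitted SIR index: coverage for arbitrary regressions on sub-Gaussian covariates with bounded densities

Claude

*Autonomous unpublished manuscript*

Reference curves for $p$ covariates can be drawn against one index fitted by Sliced Inverse Regression (SIR). We show that such curves attain their nominal coverage, given the exact value of the fitted index, uniformly over all conditional laws of the response. We assume independent observations, sub-Gaussian covariates with bounded joint and one-dimensional densities, and $2\le p\le c_0n$. No dimension-reduction model, linearity condition or smoothness is required, and the index is neither binned nor perturbed. When the kernel step uses a second sample, the average coverage error is at most $(np)^{-1/4}n^{1/(4p)}$. For $p\ge4$, the density-weighted uniform error is at most $(np)^{-1/4}n^{1/(2p-2)}$. These bounds hold up to logarithms and constants free of $p$, and reusing the first sample costs at most a factor $\sqrt p$. Both rates are optimal, up to logarithms, among procedures whose index is as accurate as that of SIR. Curves drawn on the true index admit no uniform guarantee. The proof rests on a bound for the density of the SIR direction.

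Key Words: Anti-concentration, conditional coverage, conditional quantiles, minimax rate, reference curves, Sliced Inverse Regression (SIR).

## 1 Introduction

A clinician reads a reference chart by locating a patient on the horizontal axis and checking whether a measurement $Y$ falls between two curves. The chart promises that, among healthy subjects with the same abscissa, a stated proportion lie between the curves.

When the covariate $X$ takes values in $\mathbb R^p$, the horizontal axis has to carry a summary of $X$. Gannoun, Girard, Guinot and Saracco (2004) proposed fitting an index $\hat b^TX$ by SIR (Li, 1991), and then estimating conditional quantiles with a kernel. Their consistency theorems rest on the model

$$Y\perp X\mid\beta^TX,\tag{1}$$

on the linearity of $E(X\mid\beta^TX)$, and on the continuity of the conditional distribution. In their simulations the fitted index performs as well as the true one.

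Later theory has developed this comparison. Forzani, Rodriguez and Sued (2023) show that kernel regression has the same limit law on a root-$n$ consistent reduction as on the true one. Klock, Lanteri and Vigogna (2021) give finite-sample rates, and Hall and Yao (2005) dispense with (1). All these results need smoothness. Balabdaoui, Henzi and Looser (2024) use (1) together with stochastic monotonicity. In each case the promise made by the chart depends on a property of the unknown regression.

Another line of work suggests that this dependence is unavoidable. Informative coverage given a continuous covariate cannot be guaranteed for all regressions: see Vovk (2012), Lei and Wasserman (2014), Barber, Candès, Ramdas and Tibshirani (2021) and, for calibration given a fixed score, Gupta, Podkopaev and Ramdas (2020). The usual remedies condition on a bin, or on a randomly perturbed covariate (Hore and Barber, 2025).

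We prove that the SIR index needs neither remedy. Under conditions on the law of $X$ alone, with $2\le p\le c_0n$ and a second sample for the kernel step, the coverage error given the fitted index is bounded, up to logarithms, by

$$\rho_1=(np)^{-1/4}\,n^{1/(4p)}\qquad\text{and}\qquad\rho_\infty=(np)^{-1/4}\,n^{1/(2p-2)}.\tag{2}$$

The first rate is for the average error. The second, for $p\ge4$, is for the uniform error weighted by the index density. Both improve as covariates are added, and they reach $n^{-1/2}$ when $p$ is proportional to $n$.

The reason is that a regression can be rough only along a small set of directions. The true direction may belong to this set, but the sampling error of SIR takes $\hat b$ out of it. A related effect is known for Gaussian covariates under (1), with $p$ proportional to $n$. There a fitted index behaves like the true index plus Gaussian noise, as used by Sawaya, Uematsu and Imaizumi (2024) and by Li and Sur (2025). Our argument needs no such description, and no signal or eigenvalue gap.

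Section 2 defines the coverage errors, and Section 3 describes the estimator. Section 4 states the upper bounds. Section 5 compares the fitted index with the true one and gives matching lower bounds. The proofs are in the Appendix.

## 2 Theoretical context

### 2.1 Coverage given an index

**Definitions.** For a unit vector $b$, let $g_b$ be the density of $b^TX$, and put

$$F_b(y|t)=P(Y\le y\mid b^TX=t),\qquad G_b(y,t)=g_b(t)F_b(y|t).$$

A curve $q$ intended for the level $\alpha\in(0,1)$ has coverage error

$$e_\alpha(t)=\operatorname{dist}\big(\alpha,\ [F_b(q(t)-|t),\,F_b(q(t)|t)]\big).\tag{3}$$

This equals $|F_b(q(t)|t)-\alpha|$ when $F_b(\cdot|t)$ is continuous. We consider

$$\Delta_1(\alpha)=\int e_\alpha(t)g_b(t)\,dt,\qquad\Delta_\infty(\alpha)=\operatorname*{ess\,sup}_t\ e_\alpha(t)g_b(t).\tag{4}$$

When $b$ and $q$ are computed from data, these quantities refer to a new subject, with the data held fixed.

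**Consequence.** On $\{g_b\ge c\}$, the error is at most $\Delta_\infty(\alpha)/c$ at almost every abscissa. It is therefore controlled on arbitrarily narrow ranges of the index.

**Remark.** Coverage given $b^TX$ is weaker than coverage given $X$. The two are close when $b$ is close to $\beta$ and (1) holds with a distribution function that is $L$-Lipschitz in the index. In that case

$$E\sup_y|F_b(y|b^TX)-P(Y\le y|X)|\le2L\,E|(b-\beta)^TX|.$$

### 2.2 Regularity of projections

The Fourier transform of $G_b(y,\cdot)$ is

$$\xi\longmapsto E\big[\mathbb I_{\{Y\le y\}}\exp(i\xi b^TX)\big].\tag{5}$$

This is the restriction to the line $\mathbb Rb$ of a function on $\mathbb R^p$. If $X$ has a bounded density, that function is square integrable, whatever the regression. Hence it can be large at high frequencies only along few lines.

This is the classical argument for the regularity of almost every projection (Kaufman, 1968; Falconer, 1980; Oberlin and Stein, 1982). It does not directly apply to $\hat b$, which may concentrate around an exceptional direction. We shall bound the law of $\hat b$ at all scales.

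## 3 Estimation procedure

Let $(X_i,Y_i)$ and $(X_i',Y_i')$, $i=1,\dots,n$, be two samples. In the *split* version they are independent. In the *same-sample* version they coincide.

### 3.1 SIR estimation step

Divide the first sample into $H\ge2$ slices according to the response. Let $n_k$ and $\bar X_k$ be the size and covariate mean of slice $k$. Let $\bar X$ and $\widehat\Sigma$ be the overall mean and variance matrix, with divisor $n$. Put

$$\widehat\Gamma=\sum_{k=1}^H\frac{n_k}n(\bar X_k-\bar X)(\bar X_k-\bar X)^T,\qquad\hat b\in\operatorname*{arg\,max}_{|b|=1}\frac{b^T\widehat\Gamma b}{b^T\widehat\Sigma b}.\tag{6}$$

This is the usual first SIR direction. Any measurable choice of maximizer is allowed.

### 3.2 Conditional quantile estimation step

We use the de la Vallée Poussin kernel $K(u)=(\cos u-\cos2u)/(\pi u^2)$. It is bounded, Lipschitz and integrable. Its Fourier transform $\widehat K$ takes values in $[0,1]$ and equals one on $[-1,1]$. With $K_h=K(\cdot/h)/h$, define

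$$G_n(y,t)=\frac1n\sum_{i=1}^nK_h(t-\hat b^TX_i')\,\mathbb I_{\{Y_i'\le y\}},\qquad g_n(t)=G_n(\infty,t),\tag{7}$$

$$q_{n,\alpha}(t)=\inf\{y:G_n(y,t)\ge\alpha g_n(t)\}.\tag{8}$$

If $g_n(t)\le0$, set $q_{n,\alpha}(t)=0$. For $\alpha>1/2$, the reference curves are $q_{n,1-\alpha}$ and $q_{n,\alpha}$. Apart from the kernel and the bandwidth, the same-sample version is the estimator of Gannoun et al. (2004). The two bandwidths of interest depend only on $n$ and $p$:

$$h_1=(n\rho_1^2\log n)^{-1},\qquad h_\infty=(n\rho_\infty^2\log n)^{-1}.\tag{9}$$

## 4 Coverage properties

**Assumptions.** Each sample consists of independent copies of $(X,Y)$, and $M\ge1$ is a constant.

**(A1)** $X$ has a density on $\mathbb R^p$ bounded by $M^p$.

**(A2)** For every unit vector $u$, the density of $u^TX$ is bounded by $M$, and $E\exp\{(u^TX)^2/M^2\}\le2$.

**(A3)** The slices consist of consecutive ranks of the $Y_i$, with ties broken at random, and their sizes differ by at most one. Alternatively, they are fixed sets of responses, each of probability at least $1/M$.

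**Comments on the Assumptions.** With slices formed by ranks, nothing is assumed about $Y$ given $X$. Conditions (A1) and (A2) hold, with $M$ free of $p$, for independent centered coordinates with uniformly bounded densities and sub-Gaussian norms (see Rudelson and Vershynin, 2015). Up to a change of $M$, they are preserved by mixtures, by bounded changes of density, and by linear maps with bounded norm and bounded inverse. The density need not be elliptical or continuous. Discrete covariates are excluded.

In this section, the positive constants $c_0$, $n_0$ and $C$ depend only on $M$ and $H$. All statements are for $n\ge n_0$ and $2\le p\le c_0n$. Let $\sigma$ be the unnormalized surface measure on the unit sphere.

**Theorem 1** *Under (A1)–(A3), there is an event $\mathcal E$ of probability at least $1-C/n$ such that, for every Borel subset $\mathcal B$ of the sphere,*

$$P(\mathcal E\cap\{\hat b\in\mathcal B\})\le(\log n)^{3/2}(Cn)^{(p-1)/2}\,\sigma(\mathcal B).\tag{10}$$

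A small cap of radius $\theta$ has measure about $(2\pi e\theta^2/p)^{(p-1)/2}$. So the bound is that of a direction drawn uniformly from a cap with radius of order $\sqrt{p/n}$.

**Theorem 2** *Under (A1)–(A3), the curves (8) on the index $\hat b$ satisfy, in the split version,*

$$E\sup_\alpha\Delta_1(\alpha)\le C\rho_1\log^3n\qquad\text{if }h=h_1,$$

$$E\sup_\alpha\Delta_\infty(\alpha)\le C\rho_\infty\log^3n\qquad\text{if }h=h_\infty\text{ and }p\ge4.$$

*In the same-sample version, both bounds hold with an additional factor $\sqrt p$.*

For fixed $p$, the rates are $n^{-(p-1)/(4p)}$ and $n^{-(p-3)/(4p-4)}$. For $p\ge\log n$, both are of order $(np)^{-1/4}$. A small correction of the levels gives simultaneous tolerance curves.

**Corollary 1** *Assume (A1)–(A3) and $p\ge4$, and use the split version with $h=h_\infty$. Let $\alpha>1/2$ and $\gamma\in(0,1)$, and suppose that $\varepsilon=C\gamma^{-1}\rho_\infty\log^3n<1$. Put*

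$$\alpha(t)=\alpha+2\varepsilon/g_n(t),\qquad I(t)=[q_{n,1-\alpha(t)}(t),\,q_{n,\alpha(t)}(t)],$$

*with $I(t)=\mathbb R$ if $g_n(t)\le0$ or $\alpha(t)\ge1$. Then, with probability at least $1-\gamma$,*

$$P\big(Y\in I(t)\mid\hat b^TX=t,\ \text{data}\big)\ge2\alpha-1$$

*for almost every value $t$ of the index.*

The bandwidths (9) are small, because they protect against rough regressions. The rule of Goldenshluger and Lepski (2011) keeps this protection and recovers the usual rate, up to logarithms, for smooth ones. Write $G_n^h$ for (7), and put $\pi(h)=(\log n)^{3/2}(nh)^{-1/2}$. Let $h$ and $h'$ range over the powers of two in $[1/n,1]$, and let $\hat h$ minimize

$$\Lambda(h)+2\pi(h),\qquad\text{where}\quad\Lambda(h)=\max_{h'\le h}\big(\|G_n^h-G_n^{h'}\|_\infty-2\pi(h')\big)_+.$$

**Corollary 2** *Assume (A1)–(A3) and $p\ge4$. In the split version, the second bound of Theorem 2 holds with $\hat h$. If all the functions $G_b(y,\cdot)$ also lie in a Hölder ball of order $s$, then*

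$$E\sup_\alpha\Delta_\infty(\alpha)\le C'(\log^3n/n)^{s/(2s+1)},$$

*where $C'$ depends on $M$, $H$ and that ball.*

## 5 Comparison with the true index and with other procedures

### 5.1 Models

Let $X$ be uniform on $[-1,1]^p$. Every $u^TX$ with $|u|=1$ has density at most one (Ball, 1986), and (A1) and (A2) hold with an absolute $M$.

Fix a level $\alpha$ and a window $\mathcal W=[\alpha-2\eta,\alpha+2\eta]\subset(0,1)$. Put $w(y)=\frac12\min\{\eta,\operatorname{dist}(y,\mathcal W^c)\}$. Fix also a $\frac12$-Lipschitz function $w_0$ that vanishes at $0$, at $1$ and on $\mathcal W$. The family $\mathcal P$ consists of the laws

$$P(Y\le y\mid X=x)=y+x_1w_0(y)+S(x)w(y),\qquad0\le y\le1,\tag{11}$$

where $S$ is measurable and $|S|\le1$.

Let $\mathcal P_1$ be the subfamily in which $S$ depends only on $x_1$. Its members satisfy (1) and the linearity condition, with $\beta=(1,0,\dots,0)^T$.

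### 5.2 Estimation methods

A *procedure* returns a unit vector $\tilde b$ and a curve for the level $\alpha$. It may use all $2n$ observations, the law of $X$, and additional randomization. Write $b_\perp=(b_2,\dots,b_p)$. We call the procedure *$\theta$-accurate* on a family if $P(|\tilde b_\perp|\le\theta)\ge1/2$ under each law of the family.

Using the true index corresponds to $\theta=0$. The usual optimal accuracy for an estimated index is of order $\sqrt{p/n}$ (see Lin, Li, Huang and Liu, 2021).

### 5.3 Results

**Theorem 3** *Let $n\ge1$, $p\ge2$ and $\theta\ge0$. Every procedure that is $\theta$-accurate on $\mathcal P_1$ satisfies*

$$\sup_{\mathcal P_1}E\Delta_1(\alpha)\ge c\,(1+n\theta)^{-1/2},$$

*where $c>0$ depends only on $\eta$.*

The case $\theta=0$ is a form of the classical impossibility result: on the true index, the worst-case error does not tend to zero. On the same family, Theorem 2 shows that it does tend to zero on the fitted index. The two charts make different promises, since each conditions on its own abscissa. Only the second promise can be kept uniformly.

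**Theorem 4** *(i) Let $A\ge1$ and $2\le p\le n$. For $n\ge n_1$, every procedure that is $A\sqrt{p/n}$-accurate on $\mathcal P$ satisfies*

$$\sup_{\mathcal P}E\Delta_1(\alpha)\ge c\rho_1,\qquad\sup_{\mathcal P}E\Delta_\infty(\alpha)\ge\frac{c\,\min(1,\rho_\infty)}{\min(p,\log n)^{1/2}},$$

*where $c>0$ and $n_1$ depend only on $A$ and $\eta$.*

*(ii) Suppose that $\mathcal W$ contains no multiple of $1/H$ and that $w_0(1/H)\ne0$. Then there is an $A$ such that SIR, with slices formed by ranks, is $A\sqrt{p/n}$-accurate on $\mathcal P$ for all large $n$ and all $2\le p\le c_0n$.*

Thus no other way of drawing the curves, and no other equally accurate index, improves on (2) by more than logarithmic factors. For $p\ge\log n$, Theorem 3 shows that $\rho_1$ is already optimal within model (1). The condition $p\ge4$ is also sharp, since $\rho_\infty$ does not tend to zero when $p\le3$.

We have not optimized the constants or the logarithmic factors, and we make no numerical claim for small samples.

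## APPENDIX

In the proofs for Section 4, the constants $c$ and $C$ depend only on $M$ and $H$ and may change from line to line. We take $c_0$ small and $n_0$ large as needed.

### Preliminaries

Let $F_Y$ be the distribution function of $Y$, and let $U$ be an independent uniform variable. Then

$$V=F_Y(Y-)+U\{F_Y(Y)-F_Y(Y-)\}$$

is uniform on $[0,1]$. Almost surely, $Y\le y$ if and only if $V\le F_Y(y)$, for all $y$. Define $V_i$ and $V_i'$ in the same way. Ranking the $V_i$ amounts to ranking the $Y_i$ with ties broken at random.

Let $f\ge0$ be bounded and integrable on $\mathbb R^m$, and put $\varphi(\omega)=\int e^{i\omega^Tx}f(x)dx$. For $\nu\ge2$ with conjugate exponent $\nu'$, the inequality of Beckner (1975) states that

$$\Big((2\pi)^{-m}\int|\varphi|^\nu\Big)^{1/\nu}\le\big(\nu'^{\,1/\nu'}/\nu^{1/\nu}\big)^{m/2}\|f\|_{\nu'}.$$

Since $\nu'^{\,\nu-1}\le e$ and $\|f\|_{\nu'}^\nu\le\|f\|_\infty\|f\|_1^{\nu-1}$, it follows that

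$$(2\pi)^{-m}\int|\varphi|^\nu\le(e/\nu)^{m/2}\|f\|_\infty\|f\|_1^{\nu-1}.\tag{12}$$

The next lemma is known (see Bobkov and Chistyakov, 2014). The use of Hölder's inequality in its proof goes back to Ball (1986).

**Lemma 1** *Let $W_i$ be independent vectors in $\mathbb R^m$ with densities bounded by $M_i$. If $\sum a_i^2=1$ and $\max a_i^2\le1/2$, then $\sum a_iW_i$ has a density bounded by $e^{m/2}\sum a_i^2M_i$.*

*Proof.* Discard the zero weights, and let $\varphi_i$ be the characteristic function of $W_i$. By Fourier inversion, Hölder's inequality and (12), the density is at most

$$\prod_i\Big((2\pi)^{-m}\int|\varphi_i(a_i\omega)|^{1/a_i^2}d\omega\Big)^{a_i^2}\le e^{m/2}\prod_iM_i^{a_i^2}.$$

The inequality between geometric and arithmetic means finishes the proof. ∎

### Proof of Theorem 1

**Step 1. The event $\mathcal E$.** For slices formed by ranks, call *boundary observations* those with the largest $V_i$ in slices $1,\dots,H-1$. Their values $V_i$ cut $[0,1]$ into $H$ intervals. For fixed slices there are no boundary observations.

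Put $R=C(p+\log n)^{1/2}$. Let $\mathcal E$ be the event on which:

- (E1) $\max|X_i|\le R$, $\|\widehat\Sigma\|\le C$ and $\widehat\Gamma\ne0$;
- (E2) $\widehat\Sigma-\widehat\Gamma\succeq cI_p$;
- (E3) every $n_k\ge cn$ and, for slices formed by ranks, each of the $H$ intervals has length at least $c$.

Each of these has probability at least $1-C/n$. The norm bounds in (E1) are the standard net bounds for sub-Gaussian vectors with $p\le n$ (Vershynin, 2018, Chapter 4), and $\widehat\Gamma\neq0$ almost surely by (A1). Condition (E3) follows from Hoeffding's inequality.

For (E2), put $\kappa=1/(8HM)$. Each slab $\{|u^Tx-a|\le\kappa\}$ with $|u|=1$ has probability at most $1/(4H)$. Slabs have Vapnik–Chervonenkis dimension $O(p)$. Hence, with probability at least $1-1/n$, their empirical and true probabilities differ uniformly by at most $C\sqrt{(p+\log n)/n}\le1/(4H)$ (Vershynin, 2018, Section 8.3, and the bounded differences inequality). For every $u$, the $H$ slabs centered at the values $u^T\bar X_k$ then contain at most $n/2$ points. So the within-slice variance $u^T(\widehat\Sigma-\widehat\Gamma)u$ is at least $\kappa^2/2$.

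**Step 2. The estimating equation at a fixed direction.** We bound the law of $\hat b$ through its estimating equation, as in the density formula of Skovgaard (1990).

Fix a unit vector $b$. Put $t_i=b^TX_i$ and $W_i=X_i-t_ib\in b^\perp$. Let $\bar t$ be the mean of the $t_i$, and let $\tau_i$ be their mean over the slice containing $i$. Define

$$\lambda=\frac{b^T\widehat\Gamma b}{b^T\widehat\Sigma b}\in[0,1],\qquad z_i=(\tau_i-\bar t)-\lambda(t_i-\bar t).$$

The weights $z_i$ depend only on $t_1,\dots,t_n$ and the slice labels. Direct expansion gives $\sum z_i=\sum z_it_i=0$, and

$$\sum_iz_iW_i=n(\widehat\Gamma-\lambda\widehat\Sigma)b,\qquad\sum_iz_i^2=n\lambda\,b^T(\widehat\Sigma-\widehat\Gamma)b.\tag{13}$$

Suppose that $\mathcal E$ holds and $|\hat b-b|\le\varepsilon$. Let $\hat\lambda>0$ be the maximum in (6), and put $Q=\hat\lambda\widehat\Sigma-\widehat\Gamma$. Then $0\preceq Q\preceq\hat\lambda\widehat\Sigma$ and $Q\hat b=0$. Consequently,

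$$|Qb|\le C\hat\lambda\varepsilon,\qquad0\le\hat\lambda-\lambda=\frac{(b-\hat b)^TQ(b-\hat b)}{b^T\widehat\Sigma b}\le C\hat\lambda\varepsilon^2.$$

For $\varepsilon\le c$, we obtain $\lambda\ge\hat\lambda/2$ and $|\sum z_iW_i|\le Cn\lambda\varepsilon$.

By (13) and (E2), $\sum z_i^2\ge cn\lambda$. By (E3) and (E1), $(\tau_i-\bar t)^2\le Cb^T\widehat\Gamma b\le C\lambda$, so that $z_i^2\le C\lambda R^2$. The normalized weights $a_i=z_i/(\sum z_j^2)^{1/2}$ therefore satisfy

$$\Big|\sum_ia_iW_i\Big|\le C\sqrt n\,\varepsilon,\qquad\max_ia_i^2\le CR^2/n.\tag{14}$$

No lower bound on $\lambda$ has been used.

**Step 3. Conditioning.** Let $\mathcal G$ be generated by the slice labels and by the indices and values of the boundary observations. Given $\mathcal G$, the remaining observations are independent. Each has the law of $(X,V)$ conditioned on its interval, or on its fixed slice. On (E3), the conditional density of such an $X_i$ is thus at most $CM^p$. Let $g_i$ be the density of $t_i$ given $\mathcal G$.

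Now condition on all the $t_i$ as well. The weights $a_i$ and the boundary terms are fixed. The remaining $W_i$ are independent, with densities on $b^\perp$ at most $CM^p/g_i(t_i)$.

Restrict attention to values of the conditioning variables for which (E3) holds, $\max|t_i|\le R$, and the $a_i$ are defined and satisfy the second bound in (14). Since $R^2/n$ is small, the non-boundary weights have squared sum at least $1/2$, and each $a_i^2\le1/4$. We rescale these weights and apply Lemma 1. The conditional density of $\sum a_iW_i$ is at most

$$C^p\,\frac{R^2}n\sum_{i\text{ non-boundary}}\frac{\mathbb I_{\{|t_i|\le R\}}}{g_i(t_i)}.$$

Given $\mathcal G$, each term of the sum has expectation at most $2R$. Let $v_{p-1}$ be the volume of the unit ball in $\mathbb R^{p-1}$. The first bound in (14) now yields

$$P(\mathcal E,\ |\hat b-b|\le\varepsilon)\le C^pR^3v_{p-1}(C\sqrt n\,\varepsilon)^{p-1}\le(\log n)^{3/2}(Cn)^{(p-1)/2}v_{p-1}\varepsilon^{p-1}.$$

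This holds for every $b$ and every small $\varepsilon$. As $\varepsilon\to0$, a cap of radius $\varepsilon$ has measure equivalent to $v_{p-1}\varepsilon^{p-1}$. Divide by the measure of the cap, integrate in $b$ against a continuous nonnegative function, and let $\varepsilon\to0$. This proves (10). ∎

### Proof of Theorem 2

Write $G=G_{\hat b}$ and $g=g_{\hat b}$. Let $\rho$ be the relevant rate in (2). Then $\rho\ge n^{-1/2}$, $1/n\le h\le1$, and

$$(nh)^{-1/2}=\rho\sqrt{\log n},\qquad h=\sqrt{p/n}\;n^{-a}/\log n,\tag{15}$$

where $a=1/(2p)$ for $h_1$ and $a=1/(p-1)$ for $h_\infty$.

**Step 1. Reduction to $G$.** Put $D(t)=\sup_y|G_n(y,t)-G(y,t)|$. If $g_n(t)>0$ and $q=q_{n,\alpha}(t)$, then $G_n(q-,t)\le\alpha g_n(t)\le G_n(q,t)$. Hence

$$G(q-,t)-D(t)\le\alpha g_n(t)\le G(q,t)+D(t).\tag{16}$$

If $g_n(t)\le0$, then $g(t)\le D(t)$. Since $|g_n-g|\le D$, in both cases $g(t)e_\alpha(t)\le2D(t)$ for every $\alpha$. Moreover $D(t)\le Z+B(t)$, where

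$$Z=\sup_{y,t}|G_n-K_h*G|,\qquad B(t)=\sup_y|K_h*G-G|(y,t),$$

and convolution acts on $t$.

**Step 2. The stochastic term.** Let $\ell=\log n$ in the split version and $\ell=p\log n$ in the same-sample version. We claim that, with probability at least $1-C/n$,

$$Z\le C\Big(\sqrt{\frac\ell{nh}}+\frac\ell{nh}\Big).\tag{17}$$

For fixed $(b,t,v)$, the variables $K_h(t-b^TX_i')\mathbb I_{\{V_i'\le v\}}$ are bounded by $C/h$. By (A2), their variance is at most $C/h$. Apply Bernstein's inequality on a grid of mesh $n^{-4}$ for $t\in[-2n,2n]$ and mesh $n^{-3}$ for $v\in[0,1]$. In the split version, condition on $\hat b$. In the same-sample version, also use an $n^{-4}$-net of the sphere, of size at most $(3n^4)^p$. A union bound gives (17) on the grid.

With probability at least $1-C/n$, all $|X_i'|\le n$ and no grid interval contains two of the $V_i'$. Rounding $(b,t)$ then changes the empirical mean and its expectation by at most $C/n$. Rounding $v$ changes them by at most $C/(nh)$. For $|t|>2n$, both are at most $C/n^2$, by the decay of $K$ and (A2). This proves (17).

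**Step 3. High frequencies along $\hat b$.** For an interval $I\subset[0,1]$, put

$$\varphi_I(\omega)=E\big[\mathbb I_{\{V\in I\}}e^{i\omega^TX}\big].$$

This is the Fourier transform of a nonnegative function bounded by $M^p$ and of integral $|I|$. Let $\mathcal D_l$ be the partition of $[0,1]$ into $2^l$ equal intervals. By (12), for every $\nu\ge2$,

$$\sum_{I\in\mathcal D_l}\int_{\mathbb R^p}|\varphi_I|^\nu\le(C/\nu)^{p/2}.$$

Theorem 1 and polar coordinates give, for $T>0$,

$$E\Big[\mathbb I_{\mathcal E}\sum_{I\in\mathcal D_l}\int_{|\xi|\ge T}|\varphi_I(\xi\hat b)|^\nu d\xi\Big]\le(\log n)^{3/2}\Big(\frac{C_1\sqrt{n/\nu}}T\Big)^{p-1},\tag{18}$$

where $C_1$ depends only on $M$ and $H$.

Choose $\nu=\max(2,p/\log n)$. The use of a large exponent is what produces the gain in $p$. Since $p/\nu\le\log n$, (15) implies

$$\delta:=C_1h\sqrt{n/\nu}\le e^{-4}n^{-a}.$$

For $j\ge0$, put $T_j=2^j/h$ and $\Omega_j=\{T_j\le|\xi|<2T_j\}$, and define

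$$A_{jl}=\Big(\sum_{I\in\mathcal D_l}\int_{\Omega_j}|\varphi_I(\xi\hat b)|^\nu d\xi\Big)^{1/\nu}.$$

By (18) and Jensen's inequality,

$$E[\mathbb I_{\mathcal E}A_{jl}]\le(\log n)^{3/4}(\delta2^{-j})^{(p-1)/\nu}.\tag{19}$$

**Step 4. The supremum over $y$.** We use the dyadic decomposition of Rademacher and Menshov. Define

$$B_j^I(t)=\frac1{2\pi}\int_{\Omega_j}\{\widehat K(h\xi)-1\}\varphi_I(\xi\hat b)e^{-i\xi t}d\xi.$$

Recall that $\widehat K(h\xi)=1$ for $|\xi|\le1/h$. So, for each $y$, the bias $(K_h*G-G)(y,\cdot)$ equals $\sum_jB_j^{[0,F_Y(y)]}$ in $L^2$. Taking rational $y$ and using right-continuity, we obtain

$$B(t)\le\sum_j\sup_v|B_j^{[0,v]}(t)|\qquad\text{for almost every }t.$$

Let $l_j=\lceil2j+2\log_2n\rceil$. Every $[0,v]$ is a disjoint union of at most one interval from each of $\mathcal D_0,\dots,\mathcal D_{l_j}$ and a remainder of length at most $2^{-l_j}$. Since $|\varphi_I|\le|I|$, the remainder contributes at most $T_j2^{-l_j}\le2^{-j}/n$. Hence, almost everywhere,

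$$B(t)\le\frac2n+\sum_{j\ge0}\sum_{l=0}^{l_j}\max_{I\in\mathcal D_l}|B_j^I(t)|.\tag{20}$$

By Hölder's inequality, the maximum in (20) is at most $T_j^{1-1/\nu}A_{jl}$ for every $t$. When $\nu=2$, Plancherel's identity also bounds its $L^2$ norm by $A_{jl}$.

*Case $p>2\log n$.* Here $(p-1)/\nu\ge\frac12\log n\ge2$. So (19) is at most $(\log n)^{3/4}n^{-2}4^{-j}$. Since $T_j\le2^jn$,

$$E[\mathbb I_{\mathcal E}\|B\|_\infty]\le C\log^2n/n.$$

*Case $p\le2\log n$.* Here $\nu=2$. For $h=h_1$, we have $\delta^{(p-1)/2}\le n^{-(p-1)/(4p)}=p^{1/4}\rho_1$. Summing the $L^2$ bounds and applying the Cauchy–Schwarz inequality gives

$$E\Big[\mathbb I_{\mathcal E}\int_{|t|\le\log n}B(t)\,dt\Big]\le C\rho_1(\log n)^{5/2}.$$

For $h=h_\infty$ and $p\ge4$, we have $\delta^{(p-1)/2}\le n^{-1/2}$. Summing the uniform bounds gives

$$E[\mathbb I_{\mathcal E}\|B\|_\infty]\le\frac2n+\frac{C(\log n)^{3/4}}{\sqrt{nh}}\sum_{j\ge0}(j+\log n)2^{-j(p-2)/2}\le C\rho_\infty(\log n)^{9/4}.$$

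**Step 5. Conclusion.** By Step 1 and (A2),

$$\sup_\alpha\Delta_\infty(\alpha)\le2\|D\|_\infty,\qquad\sup_\alpha\Delta_1(\alpha)\le2\int_{|t|\le\log n}D(t)\,dt+\frac1n.$$

Both losses are at most $M$, so the exceptional events contribute at most $C/n$. If $\ell>nh$, the claimed bounds are trivial. Otherwise (17) is at most $C\rho\sqrt{\ell\log n}$, and Step 4 completes the proof. ∎

### Proof of Corollaries 1 and 2

The preceding proof shows that $E\min(1,\|D\|_\infty)\le C\rho_\infty\log^3n$. By Markov's inequality, $\|D\|_\infty\le\varepsilon$ with probability at least $1-\gamma$. On this event, (16) gives

$$G(q_{n,\alpha(t)}(t),t)\ge\alpha g_n(t)+\varepsilon\ge\alpha g(t).$$

In the same way, $G(q_{n,1-\alpha(t)}(t)-,t)\le(1-\alpha)g(t)$. Subtraction proves Corollary 1.

For Corollary 2, (17) shows that $Z\le\pi(h)$ for all bandwidths in the grid, with probability at least $1-C\log n/n$. Let $B^*(h)$ be the largest value of $\|B\|_\infty$ over grid bandwidths $h'\le h$. On this event, $\Lambda(h)\le2B^*(h)$. For every $h$ in the grid,

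$$\|G_n^{\hat h}-G_n^h\|_\infty\le\Lambda(h\vee\hat h)+2\pi(h\wedge\hat h)\le2\{\Lambda(h)+2\pi(h)\}.$$

With the bandwidth $\hat h$, it follows that $\|D\|_\infty\le5\{B^*(h)+\pi(h)\}$.

The uniform bounds of Step 4 use only that the multiplier vanishes for $|\xi|\le1/h$ and has modulus at most one. They therefore bound $B^*(h)$ too. Taking $h\in(h_\infty/2,h_\infty]$ proves the first claim.

The kernel $K_h$ has bounded $L^1$ norm and reproduces bounded functions with spectrum in $(-1/h,1/h)$. Under the Hölder condition, Jackson's approximation theorem thus gives $B^*(h)\le C'h^s$. Balancing $h^s$ and $\pi(h)$ proves the second claim. ∎

### Proof of Theorem 3

Write $g=g_{\tilde b}$ and $s(t)=E[S(X)\mid\tilde b^TX=t]$. For $|y-\alpha|\le\eta$, (11) gives $F_{\tilde b}(y|t)=y+\eta s(t)/2$.

Given the curve $q$, let $u(t)$ be $q(t)-\alpha$ truncated to $[-\eta,\eta]$, and put $\tilde s=-2u/\eta$. By the monotonicity of $F_{\tilde b}(\cdot|t)$,

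$$e_\alpha(t)\ge\tfrac\eta2\,|\tilde s(t)-s(t)|.\tag{21}$$

We now use a random-sign argument of Assouad's type. Cut the $j$th side of the cube into $m_j$ equal parts, where $N=\prod m_j\in[4n,8n]$. Let $S$ equal an independent uniform sign on each of the $N$ cells. At least $N/2$ cells contain no observation. Condition on the data, the randomization of the procedure, and the signs of the occupied cells. The signs of the empty cells remain independent and uniform.

Suppose that $|\tilde b_\perp|\le\theta$, and put

$$L=3\Big(\frac1{m_1}+\frac\theta{\min_{j\ge2}m_j}\Big).$$

Partition $\mathbb R$ into intervals $J$ of length $L$. For a cell $\mathcal C$, let $\mu_{\mathcal CJ}=P(X\in\mathcal C,\ \tilde b^TX\in J)$. Put

$$d_J^2=\sum_{\mathcal C\text{ empty}}\mu_{\mathcal CJ}^2.$$

Within a cell, $\tilde b^TX$ has variance at most $L^2/16$. By Chebyshev's inequality, three quarters of the mass of the cell project into at most two intervals $J$. Hence $\sum_Jd_J^2\ge c/N$. Since $g\le1$, we also have $d_J^2\le L/N$. It follows that

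$$\sum_Jd_J\ge\frac{\sum_Jd_J^2}{\max_Jd_J}\ge c(NL)^{-1/2}.$$

By symmetry and Khintchine's inequality, the conditional expectation of $|\int_J(\tilde s-s)g|$ is at least $d_J/\sqrt3$. The event $|\tilde b_\perp|\le\theta$ has probability at least $1/2$. Summing over $J$ and using (21), we find that the risk averaged over $S$ satisfies

$$E\Delta_1(\alpha)\ge c\eta\,(nL)^{-1/2}.\tag{22}$$

Take $m_1=4n$ and $m_2=\dots=m_p=1$. All the laws then belong to $\mathcal P_1$, and $nL\le3(1+n\theta)$. ∎

### Proof of Theorem 4

Put $\theta=A\sqrt{p/n}$. In part (i), constants may depend on $A$ and $\eta$.

**The average error.** Let $r=(\log_2n)/(2p)$, and take

$$m_j=2^{\lfloor(j-1)r\rfloor-\lfloor(j-2)r\rfloor}\quad(j\ge2),\qquad m_1=\Big\lceil4n\Big/\prod_{j\ge2}m_j\Big\rceil.$$

Then $m_j\ge n^{1/(2p)}/2$ for $j\ge2$, $m_1\ge n^{1/2+1/(2p)}$, and $N\in[4n,8n]$. Thus $L\le C\theta n^{-1/(2p)}$, and (22) gives the bound $c\rho_1$.

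**The uniform error for $p>\log n$.** By Hoeffding's inequality,

$$\Delta_1(\alpha)\le2\sqrt{2\log n}\,\Delta_\infty(\alpha)+2/n.$$

Here $\rho_\infty\le C\rho_1$ and $\rho_1\ge n^{-1/2}$. So the claim follows from the bound for the average error.

**The uniform error for $p\le\log n$.** We hide narrow perturbations along every direction that the procedure may choose. Put

$$h=6\sqrt p\,\theta\,n^{-1/(p-1)},\qquad a=\kappa\min\{1,(nh)^{-1/2}\},$$

where $\kappa\le1/4$ is a small absolute constant. For large $n$, we have $\theta\le1/2$ and $h\le C\log n/\sqrt n$.

*Construction.* The ball of radius $\theta$ in $\mathbb R^{p-1}$ has a net of mesh $3\theta n^{-1/(p-1)}$ with at most $n$ points. The map $b_\perp\mapsto b$ is 2-Lipschitz on each of the two caps $\{|b_\perp|\le\theta\}$. Hence there are at most $2n$ unit vectors $b^{(j)}$ such that every $b$ in these caps satisfies, for some $j$,

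$$|(b-b^{(j)})^Tx|\le h\qquad\text{for all }x\in[-1,1]^p.\tag{23}$$

For each $j$, tile the line by intervals of length $5h$, and keep those that meet $[-2,2]$. There are at most $1/h$ of them. Their inverse images under $x\mapsto b^{(j)T}x$ are the *slabs* $\mathcal S_{jk}$. The *core* of a slab is the inverse image of the central interval of length $h$. By Chebyshev's inequality, $P(|b^{(j)T}X|\le2)\ge11/12$. So one of five shifts of the tiling gives cores of total probability at least $1/6$, and we use that shift.

Let the $\zeta_{jk}$ be independent. Each equals $1$ or $-1$ with probability $h$ apiece, and equals $0$ otherwise. Put

$$\Psi=a\sum_{j,k}\zeta_{jk}\mathbb I_{\mathcal S_{jk}},$$

and let $S$ be $\Psi$ truncated to $[-1,1]$. Let $\Psi_j$ be the same sum with direction $j$ omitted.

*Active slabs.* Call $\mathcal S_{jk}$ *active* if the part of its core where $|\Psi_j|\le3/4$ has probability at least $h/24$.

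For every $x$, $E\Psi(x)^2\le4nha^2\le4\kappa^2$. For small $\kappa$, Markov's inequality shows that $P_X(|\Psi|>1/2)\le1/12$ with probability at least $7/8$. Suppose this holds. Since $|\Psi-\Psi_j|\le1/4$, the parts of the cores where $|\Psi_j|\le3/4$ have total probability at least $1/12$. Inactive slabs contribute at most $1/24$, and each core has probability at most $h$. So every direction has at least $1/(24h)$ active slabs.

*Quiet slabs.* Let $\mathcal L_{jk}(z)$ be the likelihood of the responses in $\mathcal S_{jk}$ when $\zeta_{jk}$ is set to $z$, the other coefficients being unchanged. Call the slab *quiet* if both ratios $\mathcal L_{jk}(\pm1)/\mathcal L_{jk}(0)$ lie in $[1/2,2]$.

Consider one observation in the slab, and let $f_z$ be its response density. These densities agree outside $\mathcal W$. Inside $\mathcal W$, they are at least $1/2$ and satisfy $|f_z-f_0|\le a/2$. So $|f_z/f_0-1|\le a$. Under the true coefficient $\zeta$, the mean of $f_z/f_0-1$ is $\int(f_z-f_0)(f_\zeta-f_0)/f_0$, which is at most $a^2$ in absolute value. With $m$ observations in the slab, each log-likelihood ratio therefore has second moment at most $C(ma^2+m^2a^4)$, for an absolute $C$.

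For each $j$, at most $1/(100h)$ slabs contain more than $200nh$ of the $2n$ observations. Condition on the covariates and on all the coefficients. The other slabs of direction $j$ then fail to be quiet independently, each with probability at most $C\kappa^2\le1/200$. By Hoeffding's inequality and a union bound, every direction has at most $1/(50h)$ slabs that are not quiet, with probability at least $1-2ne^{-c/h}\ge7/8$.

It follows that, with probability at least $3/4$, every direction has at least $1/(48h)$ slabs that are both active and quiet.

*The posterior bound.* When $|\tilde b_\perp|\le\theta$, let $\tilde\jmath$ be the first $j$ for which $\tilde b$ satisfies (23). Fix $j$. Condition on the data, the randomization of the procedure, and the coefficients of all other directions. This determines the event $\{\tilde\jmath=j\}$, and which slabs of direction $j$ are active and quiet.

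These slabs are disjoint, so the $\zeta_{jk}$ are conditionally independent. In a quiet slab, Bayes' formula gives each of the values $0$ and $1$ a conditional probability of at least $h/4$.

Suppose that $\tilde\jmath=j$, and let $J_k$ be the central interval of length $3h$ belonging to slab $k$. By (23), up to null sets, $\{\tilde b^TX\in J_k\}$ contains the core and is contained in $\mathcal S_{jk}$. Therefore

$$\int_{J_k}sg=E\big[S(X)\mathbb I_{\{\tilde b^TX\in J_k\}}\big]$$

depends on the unknown coefficients only through $\zeta_{jk}$. If the slab is active, this integral increases by at least $ah/24$ when $\zeta_{jk}$ goes from $0$ to $1$. So at least one of these two values forces $\|(\tilde s-s)g\|_\infty\ge a/144$.

With at least $1/(48h)$ active and quiet slabs, this inequality has conditional probability at least

$$1-(1-h/4)^{1/(48h)}\ge1-e^{-1/192}.$$

Summing over $j$, its unconditional probability is at least $(\frac12-\frac14)(1-e^{-1/192})$. By (21),

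$$E\Delta_\infty(\alpha)\ge ca\ge cp^{-1/4}\min(1,\rho_\infty).$$

This proves (i).

**Accuracy of SIR.** Generate the responses for all $S$ from the same covariates and the same uniform variables, by inverting (11). Responses outside $\mathcal W$ do not depend on $S$, and neither does the set of observations inside $\mathcal W$. The ranks of the latter, divided by $n$, lie within $O_P(n^{-1/2})$ of $\mathcal W$. Since $\mathcal W$ contains no multiple of $1/H$, they all fall in one slice with probability tending to one. On that event, $\hat b$ is the same as for $S=0$.

For $S=0$, the labels are independent of coordinates $2,\dots,p$. The variable $Y$ is uniform, and $E[\beta^TX\,\mathbb I_{\{Y\le y\}}]=w_0(y)/3$. The slice boundaries lie within $O_P(n^{-1/2})$ of the points $k/H$. Conditioning on them as in the proof of Theorem 1, we get

$$\bar X_k=\frac H3\Big\{w_0\Big(\frac kH\Big)-w_0\Big(\frac{k-1}H\Big)\Big\}\beta+O_P\big(\sqrt{p/n}\big),$$

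uniformly in $p\le c_0n$. Since $w_0(1/H)\ne0$, there is a $\gamma_0>0$ such that $\|\widehat\Gamma-\gamma_0\beta\beta^T\|=O_P(\sqrt{p/n})$. Also $\|\widehat\Sigma-I_p/3\|=O_P(\sqrt{p/n})$ (Vershynin, 2018, Theorem 4.6.1).

When $p/n$ is below a sufficiently small constant, the Davis–Kahan theorem applied to $\widehat\Sigma^{-1/2}\widehat\Gamma\widehat\Sigma^{-1/2}$ gives $|\hat b_\perp|=O_P(\sqrt{p/n})$. Otherwise the claim is trivial for large $A$. This proves (ii). ∎
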